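# Reciprocity of fast and slow noise in the subthreshold integrate-and-fire oscillator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the event rate of a leaky integrate-and-fire oscillator with Ornstein–Uhlenbeck input changes when the membrane and noise timescales are exchanged at fixed variance of the free voltage. For a fixed subthreshold mean input and noise amplitude $\sigma\to0$, we prove a closed formula for the rate whose relative error vanishes uniformly over all values of both timescales. In this limit the exchange leaves the rate asymptotically unchanged if and only if the ratio of the longer to the shorter timescale is $o(\sigma^{-2}\log(1/\sigma))$. At a fixed ratio, the relative change is exponentially small in $\sigma^{-2}$, and we determine the exponent. For any mean input and amplitude, the member of the exchanged pair with the slower noise fires at least as often as the other.

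---

A threshold system driven by correlated noise has two clocks, its own relaxation time $\tau_m$ and the correlation time $\tau_s$ of its input. For the leaky integrate-and-fire (LIF) oscillator, explicit rates are available for white noise [1], for $\tau_s\ll\tau_m$ [2] and for $\tau_s\gg\tau_m$ [3]. In between, one usually relies on approximations built from Rice's level-crossing formula [4,5]. Van Vreeswijk and Farkhooi [6] obtained an exact Fredholm equation for every $\tau_s$ and solved it numerically. From its expansions at the two ends, they concluded that fast and slow noise do not scale reciprocally.

Their normalization of the input has a property that suggests a different comparison: without the reset, the law of the whole voltage path is invariant under $\tau_m\leftrightarrow\tau_s$. In this letter, we ask how much of this symmetry survives the reset. We answer the question for subthreshold input and weak noise by finding the rate, with its prefactor, for all timescales at once. The longer parts of the proofs are in the Supplemental Material (SM) below.

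The model is that of Ref. [6],

$$
\dot x=\alpha_m\Big[\mu-x+\sqrt{\tfrac{\alpha_m+\alpha_s}{\alpha_m}}\,\sigma y\Big],\qquad 
\dot y=-\alpha_s y+\sqrt{\alpha_s}\,\eta(t), \tag{1}
$$

with $\alpha_m=1/\tau_m$, $\alpha_s=1/\tau_s$, unit white noise $\eta$ and stationary $y$. When $x$ reaches $1$, an event is recorded and $x$ is set to $0$, while $y$ is unchanged. We write $R$ for the long-time event rate.

Let $V$ be the stationary solution for the voltage without threshold. It is Gaussian, with mean $\mu$, variance $\sigma^2/2$ and correlation function

$$
C(t)=\frac{\alpha_m e^{-\alpha_s|t|}-\alpha_s e^{-\alpha_m|t|}}{\alpha_m-\alpha_s}, \tag{2}
$$

understood as a limit when $\alpha_m=\alpha_s$. This function is positive, decreases in $|t|$, and is symmetric in the two timescales.

For $\mu<1$ and small $\sigma$, define

$$
\ell=\frac{\sqrt2(1-\mu)}{\sigma},\qquad \Lambda=\frac{2(1-\mu)}{\sigma^2},\qquad L=\log\Lambda,
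$$

$$
g=\ell\,\frac{\sqrt{\tau_m\tau_s}}{\tau_m+\tau_s},\qquad q=\ell^2L\,\frac{\tau_m}{\tau_m+\tau_s}.
$$

Our main result is the following. *For fixed $\mu<1$ and $\sigma\to0$, uniformly over all $\tau_m,\tau_s>0$,*

$$
R=\frac{\ell\,e^{-\ell^2/2}}{\sqrt{2\pi}\,(\tau_m+\tau_s)}\;F(g)\,B(q)\;[1+o(1)], \tag{3}
$$

*where*

$$
F(g)=\exp\int_0^\infty\Big(\frac1{e^t-1}-\frac1t\Big)\operatorname{erf}\Big(\frac{g\sqrt t}{2}\Big)\frac{dt}{t},
\qquad
B(q)=\exp\sum_{n\ge1}\frac1n\operatorname{erfc}\Big(\frac{\sqrt{nq}}2\Big). \tag{4}
$$

The factor $B$ is the mean number of events in a burst. The other factors give the rate of bursts and are symmetric in $\tau_m$ and $\tau_s$. Both functions are positive and continuous, and (SM A)

$$
F(0)=1,\qquad \lim_{g\to\infty}\sqrt{2\pi}\,gF(g)=1,\qquad \lim_{q\to0}qB(q)=1,\qquad B(\infty)=1. \tag{5}
$$

To *derive* Eq. (3), we first turn the reset into a counting problem for $V$. Call a sequence $t_1\le\dots\le t_n$ *admissible* if

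$$
V(t_k)\ge1+\sum_{j<k}e^{-\alpha_m(t_k-t_j)}\qquad\text{for every }k. \tag{6}
$$

Let $\mathcal N(J)$ be the largest number of terms of an admissible sequence in an interval $J$. Subsequences remain admissible, so $\mathcal N$ is subadditive. Applying Eq. (6) to the last term gives

$$
\mathcal N(J)\le1+e\max_J(V-1)^+\qquad\text{if }|J|\le\tau_m. \tag{7}
$$

By the subadditive ergodic theorem, $\mathcal N([0,T])/T$ converges to a constant, almost surely and in mean.

This constant is $R$. Indeed, if $t_j$ are the event times and $c_0=V(0)-x(0)$, then

$$
x(t)=V(t)-c_0e^{-\alpha_mt}-\sum_{t_j\le t}e^{-\alpha_m(t-t_j)}.
$$

The events therefore satisfy Eq. (6) with the extra term $c_0e^{-\alpha_mt_k}$ on the right. Moving earlier terms to the left lowers the right-hand side. By induction, the $k$th event occurs no later than the $k$th term of any other such sequence in $[0,T]$, so the events form a longest one. Finally, deleting the first term of a sequence compensates for increasing $c_0$ by one. Hence the event count differs from $\mathcal N([0,T])$ by at most $|c_0|+1$.

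We compare the oscillator with a counter that has dead time $\delta$. Let $\Gamma(h,\delta)$ be the largest long-time density of a subset of $\{t:V(t)\ge1+h\}$ whose points are at least $\delta$ apart. It exists by the same subadditivity. Summing a geometric series in Eq. (6) gives

$$
R\ge\Gamma(h,\delta)\qquad\text{if }h\ge(e^{\alpha_m\delta}-1)^{-1}. \tag{8}
$$

Put

$$
X=\Lambda(V-1),\qquad \psi=\frac{e^{-\ell^2/2}}{\sqrt{2\pi}\,\ell},\qquad \nu=\frac{\ell^2}{\tau_m+\tau_s},\qquad \omega=\frac{\nu}{1+g}.
$$

Below, $\sim$ means that the ratio tends to one, and $K,c$ denote positive constants. In SM C we prove two estimates as $\ell\to\infty$, uniformly in the timescales:

$$
\Gamma(0,\delta)\sim\nu\psi F(g)B(\nu\delta)\qquad\text{if }\alpha_m\delta\to\infty\text{ and }\alpha_m\delta\le\ell, \tag{9}
$$

$$
P\Big(\max_{0\le t\le1/\omega}X(t)>u\Big)\le K\psi e^{-u}\qquad\text{for all }u\ge0. \tag{10}
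$$

In this notation Eq. (3) reads $R\sim\nu\psi F(g)B(q)$, with $q=\nu\tau_mL$. By Eq. (5), multiplying the argument of $F$ or $B$ by $1+o(1)$ multiplies the value by $1+o(1)$, uniformly in the argument.

For the lower bound, take $h=1/(\Lambda L)$ and $\alpha_m\delta=\log(1+\Lambda L)\sim L$ in Eq. (8). Raising the level by $h$ replaces $\ell$ by $\ell+1/(\ell L)$, which changes $\psi$, $\nu$ and $g$ by factors $1+o(1)$. Equation (9) then gives $R\ge\nu\psi F(g)B(q)[1-o(1)]$.

For the upper bound, take a longest admissible sequence. A term with $X(t_k)\le L$ lies at least $\delta=\tau_m(L-\log L)$ after its predecessor. Such terms have density at most $\Gamma(0,\delta)\sim\nu\psi F(g)B(q)$. To count the others, divide time into windows of length $1/\rho$, where $\rho=\max(\alpha_m,\omega)$. By Eqs. (7) and (10), their mean density is at most $K\rho\psi e^{-L}$. On the other hand, Eq. (5) gives

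$$
\nu F(g)B(q)\ge c\,\omega\max(1,1/q)\ge c'\rho/L,
$$

because $\omega\ge\alpha_m/2$ when $g\ge1$, and $\omega/q\ge\alpha_m/(2L)$ when $g\le1$. The terms with $X>L$ are thus a fraction $O(Le^{-L})$ of the main term. This proves Eq. (3).

Together with Eq. (5), the formula separates four ranges of the timescale ratio:

| Range of $\tau_s/\tau_m$ | Asymptotic value of $R\,e^{\ell^2/2}$ | Form of the rate |
|---|---|---|
| $\tau_s/\tau_m\ll\sigma^2$ | $\ell/(\sqrt{2\pi}\,\tau_m)$ | white noise |
| $\sigma^2\ll\tau_s/\tau_m\ll\sigma^{-2}$ | $1/(2\pi\sqrt{\tau_m\tau_s})$ | Rice |
| $\sigma^{-2}\ll\tau_s/\tau_m\ll\sigma^{-2}L$ | $\ell/(\sqrt{2\pi}\,\tau_s)$ | white noise, with $\tau_s$ for $\tau_m$ |
| $\tau_s/\tau_m\gg\sigma^{-2}L$ | $1/(\sqrt{2\pi}\,\ell L\,\tau_m)$ | adiabatic |

In *the fast noise regime* $\tau_s\le\tau_m$ we have $q\to\infty$, so bursts are single events. In terms of the Hurwitz zeta function (SM A),

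$$
\log F(g)=\int_0^g\big[\zeta(\tfrac12,1+\tfrac{s^2}4)+s\big]ds=\zeta(\tfrac12)\,g+\frac{g^2}2-\frac{\zeta(3/2)}{24}\,g^3+O(g^5). \tag{11}
$$

The first term corresponds to the threshold shift $\ell\to\ell+|\zeta(1/2)|\sqrt{\tau_s/\tau_m}$ of Refs. [2]. The full function continues that correction to the Rice rate, which is the integral of the source term of the Fredholm equation in Ref. [6].

In *the slow noise regime* the same crossover is traversed backwards, because $g$ decreases again. Bursts appear only later, when $q$ becomes of order one. To state the resulting reciprocity, let $\tau_1<\tau_2$. Write $R_{\rm slow}$ for the rate with $(\tau_m,\tau_s)=(\tau_1,\tau_2)$ and $R_{\rm fast}$ for the rate with $(\tau_m,\tau_s)=(\tau_2,\tau_1)$, at the same $\mu$ and $\sigma$. By Eq. (2), both can be computed from one process $V$. A sequence admissible for $\tau_m=\tau_2$ is admissible for $\tau_m=\tau_1$. Therefore, *for all $\mu$ and all $\sigma>0$,*

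$$
R_{\rm slow}\ge R_{\rm fast}. \tag{12}
$$

Dividing the two instances of Eq. (3) gives, *for fixed $\mu<1$ and $\sigma\to0$, uniformly in $\tau_1<\tau_2$,*

$$
\frac{R_{\rm slow}}{R_{\rm fast}}\sim B\Big(\frac{\ell^2L\,\tau_1}{\tau_1+\tau_2}\Big). \tag{13}
$$

Since $B$ decreases strictly to $1$, the ratio tends to one if and only if $\tau_2/\tau_1=o(\sigma^{-2}\log(1/\sigma))$.

At a fixed ratio the agreement is much closer than Eq. (13) shows. We prove in SM D that, *for fixed $\mu<1$ and fixed $\tau_1<\tau_2$,*

$$
\lim_{\sigma\to0}\sigma^2\log\Big(\frac{R_{\rm slow}}{R_{\rm fast}}-1\Big)=-\min_{t>0}\frac{\big[(1-\mu)(1-C(t))+e^{-t/\tau_1}\big]^2}{1-C(t)^2}, \tag{14}
$$

*and the minimum lies strictly between $0$ and $(1-\mu)^2$.* Thus the ratio equals one to every order in $\sigma$. The exponent is the additional cost of the cheapest second event after a first one.

In summary, we have determined the weak-noise rate of the subthreshold LIF oscillator for all correlation times, and with it the range in which fast and slow noise are reciprocal. The slow-noise expansion of Ref. [6] sends $\tau_s\to\infty$ at fixed $\sigma$, and so leaves this range. Our proofs use several earlier ideas. The estimate for the counter follows Pickands' double-sum method [7], which Dębicki [8] extended to constants of the type that appears in SM B. The half-space problem behind $F$ was solved by Wiener–Hopf and half-range methods in Refs. [9], and we do not claim its solution as new. We derive the form we need from the fluid queue of Anick, Mitra and Sondhi, whose Gaussian limit was studied by Knessl and Morrison [10]. The function $1/(qB(q))$ is Siegmund's overshoot function at $\sqrt{2q}$ [11]. To our knowledge, the uniform rate (3) and the exchange relations (12)–(14) are new.

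The counting principle (6) requires only a linear leak and a fixed reset, so it can be used with other inputs. The explicit function $F$ is specific to exponentially correlated Gaussian noise. We have not bounded the speed of convergence in Eq. (3). We expect it to be only logarithmic where bursts matter, since the reset acts as a sharp dead time only when $L$ is large.

---

## Supplemental Material

### A. The functions $F$ and $B$

Let $G(x)=2\operatorname{arsinh}(g/(2\sqrt x))$. Then

$$
G(x)=\int_0^\infty e^{-xt}\operatorname{erf}(g\sqrt t/2)\,\frac{dt}t,
$$

since both sides vanish at $g=0$ and have $g$-derivative $(x+g^2/4)^{-1/2}$. Summing over $n$, with integrands all of one sign, gives

$$
\log F(g)=\sum_{n\ge1}\Big[G(n)-\int_{n-1}^nG(x)\,dx\Big]. \tag{S1}
$$

Differentiate in $g$ and use $\zeta(\frac12,1+u)=\lim_N\big[\sum_{n=1}^N(n+u)^{-1/2}-2\sqrt{N+u}\big]$. This gives Eq. (11) and $F(0)=1$.

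For large $g$, rewrite Eq. (S1) as

$$
\log F=\tfrac12G(1)-\int_0^1G+\sum_{n\ge1}\Big[\frac{G(n)+G(n+1)}2-\int_n^{n+1}G\Big].
$$

The bound $|G''(x)|\le3/(2x^2)$ makes the series converge uniformly in $g$. Also $G(x)-2\log g+\log x\to0$, uniformly for bounded $x$. Hence, by Stirling's formula,

$$
\log F+\log g\to\lim_N\big[(N+\tfrac12)\log N-N-\log N!\big]=-\tfrac12\log2\pi.
$$

Clearly $B(\infty)=1$. As $q\to0$,

$$
\log\big[(1-e^{-q})B(q)\big]=\sum_{n\ge1}\frac{\operatorname{erfc}(\sqrt{nq}/2)-e^{-nq}}n\to\int_0^\infty\frac{\operatorname{erfc}(\sqrt t/2)-e^{-t}}t\,dt.
$$

The Riemann sums converge because the integrand is continuous and bounded by $Kt^{-1/2}e^{-t/8}$. The integral equals $E\log(2\xi^2)-E\log\mathcal E$, with $\xi$ standard normal and $\mathcal E$ unit exponential. Both expectations equal minus Euler's constant, so $qB(q)\to1$. This proves Eq. (5).

### B. The maximum of the integrated Ornstein–Uhlenbeck process

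Fix $g>0$. Let $W$ be a standard Brownian motion, and let

$$
dU=-(U+g)\,dr+\sqrt2\,dW,\qquad Y_r=g\int_0^rU,
$$

where $U_0$ is standard normal. Then $Y$ has mean $-g^2(r-1+e^{-r})$ and variance $2g^2(r-1+e^{-r})$, and its centered part has stationary increments. We prove

$$
\lim_{T\to\infty}\frac1T\,E\exp\Big(\max_{[0,T]}Y\Big)=g^2F(g). \tag{S2}
$$

*Reduction to the velocity at records.* Since $d(Y+gU)=-g^2dr+\sqrt2g\,dW$, the process $\exp(Y_r+gU_r-g^2/2)$ is a martingale of mean one. Under the measure $\tilde P$ that it defines, $U_0$ has mean $g$ and $U$ has drift $-(U-g)$. Thus $U$ is stationary, with mean $g$ and covariance $e^{-|r|}$.

Extend $U$ to negative times and put

$$
A_r=\int_0^rU,\qquad M_r=\sup_{-\infty<t\le r}A_t,\qquad \pi(f)=\frac1g\,\tilde E\int_0^1f(U_r)\,dM_r.
$$

The process $M$ has stationary increments and $M_r/r\to g$, so $\pi$ is a probability law on $(0,\infty)$.

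The running maximum of $Y$ grows at rate $gU_r$ at record times. Changing measure and using stationarity, we find

$$
\frac d{dT}E\,e^{\max_{[0,T]}Y}=g\,e^{g^2/2}\,\tilde E\big[U_0e^{-gU_0};\ A_t\le0\text{ for }-T\le t\le0\big].
$$

The limit in Eq. (S2) therefore equals $g^2e^{g^2/2}\pi(e^{-gu})$.

*Approximation by spins.* Take $N>g^2$ independent stationary spins $\pm1$, each flipping at rate $1/2$. Let $J_r$ be the number of negative spins. Set

$$
U^N_r=u_{J_r},\qquad u_j=g+\frac{N-2j}{\sqrt N},
$$

and define $A^N$, $M^N$ and $\pi_N$ as above. The process $U^N$ has the mean and covariance of $U$ and converges weakly to it on bounded intervals. This is the diffusion limit of the Ehrenfest urn [12].

It follows that $\pi_N\to\pi$ weakly. Indeed, by Chebyshev's inequality, the events

$$
\int_{-k^2}^0U^N<\frac{gk^2}2\qquad\text{and}\qquad\int_{-(k+1)^2}^{-k^2}|U^N|>\frac{gk^2}2
$$

have probability $O(k^{-2})$, uniformly in $N$, and the same holds for $U$. So the supremum defining $M^N$ on $[0,1]$ can be restricted to $t\ge-k^2$, outside an event of probability $O(1/k)$. For bounded continuous $f$, the restricted functional $\int_0^1f(U)\,dM$ is continuous under uniform convergence to a continuous path. With or without the restriction, it is at most $\|f\|_\infty\int_0^1|U^N|$, which is bounded in $L^2$. The expectations therefore converge.

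*Exact solution for finite $N$.* Put $\epsilon=g/\sqrt N$ and $n_*=N(1+\epsilon)/2$, so that $u_j=2(n_*-j)/\sqrt N$. Regard $\pi_N$ as a law on the states $j$. It is supported on $j<n_*$.

Let $Q$ be the generator of $J$. The equation $(Q+\lambda u)p=0$ reads

$$
\tfrac{N-j}2(p_{j+1}-p_j)+\tfrac j2(p_{j-1}-p_j)+\lambda u_jp_j=0,\qquad0\le j\le N. \tag{S3}
$$

With $p_0=1$, the equations for $j<N$ define polynomials $p_j(\lambda)$ of degree at most $j$, with $p_j(0)=1$. Hence $\mathcal P(\lambda)=\sum_j\pi_N(j)p_j(\lambda)$ has degree less than $n_*$, and $\mathcal P(0)=1$.

Suppose that $\lambda>0$ and that $Q+\lambda u$ is singular. Its null vector is then $p(\lambda)$, and $e^{\lambda A^N_r}p_{J_r}(\lambda)$ is a martingale, bounded until $A^N$ reaches a given level $a>0$. By optional stopping, the mean of $p_J(\lambda)$ at that passage is $O(e^{-\lambda a})$. By the ergodic theorem, $\pi_N$ is the limit of the passage laws averaged over levels. Thus $\mathcal P(\lambda)=0$.

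The operator $Q+\lambda(u-g)$ is a sum of $N$ copies of a one-spin operator, restricted to symmetric functions. The one-spin eigenvalues are $\frac12(-1\pm\sqrt{1+4\lambda^2/N})$, so $Q+\lambda u$ has eigenvalues

$$
\lambda g-\tfrac N2+\big(\tfrac N2-n\big)\sqrt{1+4\lambda^2/N},\qquad n=0,\dots,N.
$$

With $\lambda=\frac12\sqrt N\tan\varphi$, such an eigenvalue vanishes when

$$
n=\tfrac N2(1-\cos\varphi+\epsilon\sin\varphi). \tag{S4}
$$

The right side increases from $0$ to $n_*$ on $[0,\pi/2]$. So Eq. (S4) defines an increasing function $\lambda(n)>0$ for real $0<n<n_*$. The integers $n$ in this range supply as many distinct roots as $\mathcal P$ can have, and

$$
\mathcal P(\lambda)=\prod_{1\le n<n_*}\big(1-\lambda/\lambda(n)\big).
$$

Now let $\lambda_*=g/(1-\epsilon^2)$ and $w=(1+\epsilon)/(1-\epsilon)$. Substitution in Eq. (S3) shows that

$$
p_j(-\lambda_*)=w^j=w^{n_*}e^{-g_Nu_j},\qquad g_N=\tfrac12\sqrt N\log w\to g.
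$$

Define the decreasing function $G_N(n)=\log(1+\lambda_*/\lambda(n))$, extended by zero for $n\ge n_*$. We have shown that

$$
\log\pi_N(e^{-g_Nu})=\sum_{n\ge1}G_N(n)-n_*\log w. \tag{S5}
$$

*The limit $N\to\infty$.* Write $\epsilon=\tan\gamma$. Then

$$
G_N=\log\frac{\sin(\varphi+2\gamma)}{\sin\varphi\,\cos2\gamma},\qquad n=\frac{N\sin(\varphi/2)\sin(\varphi/2+\gamma)}{\cos\gamma},
$$

and integration by parts gives

$$
\int_0^\infty G_N\,dn=\frac N2\int_0^{\pi/2}\big[\tan(\varphi/2+\gamma)-\tan(\varphi/2)\big]d\varphi=-N\log(1-\epsilon).
$$

Expanding in $\epsilon$ yields $\int G_N\,dn-n_*\log w\to-g^2/2$.

Equation (S4) also gives $n\le\lambda^2+g\lambda$, with equality in the limit $N\to\infty$ at fixed $\lambda$. Therefore $0\le G_N\le G$ and $G_N\to G$ pointwise, with $G$ as in SM A. Each term of $\sum_n[G_N(n)-\int_{n-1}^nG_N]$ then converges. By monotonicity, the terms with $n>k$ total at most $G(k)$ in absolute value. The sum thus tends to $\log F(g)$ by Eq. (S1).

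Equation (S5) now gives $\pi(e^{-gu})=e^{-g^2/2}F(g)$, which proves Eq. (S2).

### C. The counter with dead time

Measure time in units of $1/\omega$ and put

$$
C_s=C(s/\omega),\qquad v(s)=\ell^2(1-C_s),\qquad\theta=\omega\delta,\qquad Z=\sqrt2(V-\mu)/\sigma.
$$

Then $X=\ell(Z-\ell)$. The hypotheses of Eq. (9) imply

$$
\frac{g^2}{1+g}\,\alpha_m\delta\le\theta\le\ell^3.
$$

To prove uniformity, it suffices to treat sequences with $\ell\to\infty$, $g\to g_\infty\in[0,\infty]$ and $\theta\to\theta_\infty\in[0,\infty]$. If $\theta_\infty<\infty$, then $g_\infty=0$.

We use the following consequence of the Dudley and Borell inequalities [13]. Consider centered continuous Gaussian fields on a fixed box that vanish at one point and have increment variance at most a fixed constant times the distance. Such fields form a tight family, and their maxima satisfy a common bound $P(\max>u)\le Ke^{-cu^2}$.

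*The local covariance.* The function $f=1-C$ solves

$$
f''+(\alpha_m+\alpha_s)f'=\alpha_m\alpha_sC,\qquad f(0)=f'(0)=0.
$$

This equation has a positive Green function, and $C$ decreases. Hence

$$
C_s\,\bar v(s)\le v(s)\le\bar v(s),\qquad \bar v(s)=g^2(r-1+e^{-r}),\quad r=\frac{(1+g)s}{g^2}.
$$

Considering $C_s\ge1/2$ and $C_s<1/2$ separately, we get, for all $g$ and all $s\ge0$,

$$
c\min(s,s^2,\ell^2)\le v(s)\le2\max(s,s^2). \tag{S6}
$$

In particular $C_s\to1$ and $v\to v_\infty$ locally uniformly. The limit is $s$ if $g_\infty=0$, is $s^2/2$ if $g_\infty=\infty$, and otherwise is $\bar v$ at $g=g_\infty$.

Let $Y$ now be the Gaussian process with mean $-v_\infty$ and variance $2v_\infty$ whose centered part has stationary increments. Put $H(T)=E\exp(\max_{[0,T]}Y)$. Then

$$
\lim_{T\to\infty}H(T)/T=\lim_{g\to g_\infty}(1+g)F(g). \tag{S7}
$$

For $0<g_\infty<\infty$ this is Eq. (S2) after rescaling time. For $v_\infty=s$ and $v_\infty=s^2/2$, the left side has the classical values $1$ and $1/\sqrt{2\pi}$ [7], which agree with Eq. (5).

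*One interval.* The variable $X_0$ has density $\psi e^{-z-z^2/(2\ell^2)}$. Given $X_0=z$,

$$
X_s=C_sz-v(s)+\chi_s,\qquad\chi_s=\ell(Z_s-C_sZ_0). \tag{S8}
$$

The process $\chi$ is independent of $X_0$ and has covariance

$$
v(s)+v(s')-v(|s-s'|)-v(s)v(s')/\ell^2.
$$

Its increment variance is at most $2v(|s-s'|)$. On a fixed interval $[0,T]$, the conditioned process therefore converges weakly to $z+Y$, and $\chi^*=\max\chi$ has uniformly Gaussian tails.

Once $C_T\ge1/2$, the inequality $\max X\ge u\ge0$ forces $z\ge u-2\chi^*$. Its probability is thus at most $\psi e^{-u}Ee^{2\chi^*}$, which proves Eq. (10). The same implication justifies dominated convergence in $z$ below.

*Two intervals.* Let $p(k)$ be the probability that $X\ge0$ somewhere in $[-1,0]$ and somewhere in $[k,k+1]$, where $k\ge0$. Put $\bar Z=(Z_0+Z_k)/2$, whose variance is $1-v(k)/(2\ell^2)$. For $s,s'\in[0,1]$, Gaussian regression gives

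$$
\tfrac12(Z_{-s}+Z_{k+s'})=\beta(s,s')\bar Z+\xi(s,s')/\ell,
$$

with $\xi$ independent of $\bar Z$ and $\xi(0,0)=0$. Here $0\le\beta\le1$, because $C$ is positive and decreasing. Regression does not increase increment variances, so by Eq. (S6) the maximum $\xi^*$ has uniformly Gaussian tails.

If $\xi^*\le\ell^2/2$, the two exceedances force $\bar Z\ge\ell-\xi^*/\ell\ge\ell/2$. Given $\xi^*$, this has probability at most $2\psi e^{\xi^*-v(k)/16}$. The event $\xi^*>\ell^2/2$ has probability $O(e^{-c\ell^4})$. Consequently

$$
p(k)\le K\psi\big(e^{-ck}+e^{-c\ell^2}\big). \tag{S9}
$$

*Joining blocks.* Let $D_T$ be the largest size of a $\theta$-separated subset of $\{s\in[0,T]:X_s\ge0\}$, and write $\Gamma=\Gamma(0,\delta)$. Subadditivity gives $T\Gamma/\omega\le ED_T$.

Conversely, choose a largest set in each block $[jT,(j+1)T]$. Delete its first point whenever $X\ge0$ somewhere in $[jT-\theta,jT]$. The union of the remaining points is $\theta$-separated. Cover the block and the preceding interval by unit intervals, and apply Eq. (S9) to each pair. The probability of a deletion is then at most $K\psi(1+T\ell^3e^{-c\ell^2})$. For each fixed $T\ge1$ and all large $\ell$, we obtain

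$$
\Big|\frac{\Gamma}{\omega\psi}-\frac{ED_T}{T\psi}\Big|\le\frac KT, \tag{S10}
$$

with $K$ independent of $T$. Three cases remain.

*Case $\theta_\infty=\infty$.* Eventually $D_T$ is the indicator of an exceedance. By Eq. (S8),

$$
ED_T/\psi\to\int e^{-z}P\Big(z+\max_{[0,T]}Y\ge0\Big)dz=H(T).
$$

Equations (S7) and (S10) give $\Gamma\sim\nu\psi F(g)$. Since $B(\nu\delta)\to1$, this is Eq. (9).

*Case $0<\theta_\infty<\infty$.* Write $b=\theta_\infty$. Here $Y_s=\sqrt2W_s-s$. Choose $T$ not a multiple of $b$. The event $D_T\ge n$ says that the maximum of $\min_iX_{s_i}$ over $\theta$-separated $n$-tuples is nonnegative. For $(n-1)b<T$, this maximum is jointly continuous in the path and in $\theta$ near $b$. Adding a constant to the path adds the same constant to the maximum. Hence

$$
ED_T/\psi\to I(T):=\int e^{-z}\,ED_T(z+Y)\,dz,
$$

where the count on the right uses spacing $b$.

A largest set is obtained by always taking the earliest allowed point. Let $\bar n$ be the mean total count on $[0,\infty)$ for $z=0$. It is finite because the last zero of $Y$ has finite mean. Put $\kappa=\min\{n\ge1:Y_{nb}<0\}$. The counter records the $\kappa$ points $0,b,\dots,(\kappa-1)b$. Since $e^Y$ is a martingale tending to zero, $Y$ then returns to zero with conditional probability $e^{Y_{\kappa b}}$, and the count starts afresh. Thus

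$$
\bar n=\frac{E\kappa}{1-Ee^{Y_{\kappa b}}}.
$$

The Spitzer–Baxter identity [14] states that, for $0<t<1$ and $\lambda\ge0$,

$$
1-E\big[t^\kappa e^{\lambda Y_{\kappa b}}\big]=\exp\Big(-\sum_{n\ge1}\frac{t^n}nE\big[e^{\lambda Y_{nb}};Y_{nb}<0\big]\Big).
$$

Letting $t\uparrow1$, after dividing by $1-t$ in the case $\lambda=0$, gives

$$
E\kappa=\exp\sum_n\frac{P(Y_{nb}\ge0)}n,\qquad 1-Ee^{Y_{\kappa b}}=\exp\Big(-\sum_n\frac{E[e^{Y_{nb}};Y_{nb}<0]}n\Big).
$$

Both numerators equal $\frac12\operatorname{erfc}(\sqrt{nb}/2)$, so $\bar n=B(b)$.

For $z\ge0$ the mean total count is $O(1+z)$, and these values contribute $O(1)$ to $I(T)$. Under the weight $e^{-z}dz$, the paths with $z<0$ that reach zero by time $T$ have mass $H(T)-1$. Let $\bar n_S\uparrow\bar n$ be the mean count on $[0,S]$ for $z=0$. The strong Markov property gives

$$
\bar n_S\,[H(T-S)-1]\le I(T)\le\bar n\,H(T)+O(1).
$$

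So $I(T)/T\to B(b)$, and Eq. (S10) yields Eq. (9). This argument used only $\ell\to\infty$, $g\to0$ and $\theta\to b$.

*Case $\theta_\infty=0$.* The dead times of the counter cover the set $\{V\ge1\}$, so $\delta\Gamma\ge P(Z\ge\ell)\sim\psi$. For the reverse bound, fix $b>0$. Keeping every $\lceil b/\theta\rceil$th point produces a $b$-separated set. The preceding case then gives $\limsup\delta\Gamma/\psi\le bB(b)$. Letting $b\to0$ shows that $\Gamma\sim\psi/\delta$, which is Eq. (9) by Eq. (5).

### D. The exponent at fixed timescales

Constants may now depend on $\mu$, $\tau_1$ and $\tau_2$, and time has its original units. Put $m=1-\mu$, $R_1=R_{\rm slow}$, $R_2=R_{\rm fast}$ and

$$
\phi_i(t)=\frac{[m(1-C(t))+e^{-t/\tau_i}]^2}{1-C(t)^2},\qquad\Delta_i=\inf_{t>0}\phi_i(t),\qquad i=1,2.
$$

Each $\phi_i$ is positive, diverges at $t=0$ and tends to $m^2$ at infinity. Since $e^{-t/\tau_1}=o(C(t))$, we have $\phi_1=m^2(1-2C)+o(C)$ for large $t$. Thus $\Delta_1\in(0,m^2)$, and it is attained at some $t_*$. Moreover $\Delta_2>\Delta_1$, because either $\Delta_2=m^2$, or it is attained at a point where $\phi_2>\phi_1$.

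Set $S=\sigma^{-3}$ and $h=e^{-S/(4\tau_2)}$. We compare both rates with the same number $\Gamma(0,S)$.

*Changing the level.* By Girsanov's theorem for $(V,\dot V)$, the laws of $V$ and $V-h$ on $[0,T]$ have relative entropy at most $Kh^2(1+T)/\sigma^2$. For $T\ge1$, Pinsker's inequality bounds their total variation distance by $Kh\sqrt T/\sigma$. The count on $[0,T]$ is at most $1+T/S$. Its mean differs from $T\Gamma$ by at most one, since deleting one point per block makes a union of blocks separated. Taking $T=1/h$ gives

$$
0\le\Gamma(0,S)-\Gamma(h,S)\le K\sqrt h/\sigma. \tag{S11}
$$

This is smaller than $e^{-a/\sigma^2}$ for every fixed $a$ as $\sigma\to0$.

*Upper bound.* The pair $(V(0)-\mu,V(t)-\mu)$ has density proportional to $e^{-I_t/\sigma^2}$, where

$$
I_t(p,p')=\frac{p^2-2C(t)pp'+p'^2}{1-C(t)^2}.
$$

We claim that $I_t\ge m^2+\Delta_i$ on the quadrant $p\ge m$, $p'\ge m+e^{-t/\tau_i}$. The value at the corner is $m^2+\phi_i(t)$. If $C(t)(m+e^{-t/\tau_i})\le m$, both partial derivatives are nonnegative there, and the corner is the minimum. Otherwise there is $t'>t$ with $C(t')(m+e^{-t'/\tau_i})=m$, and

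$$
I_t\ge p'^2\ge(m+e^{-t'/\tau_i})^2=m^2+\phi_i(t').
$$

This proves the claim. By the Chernoff bound for a convex set, the quadrant scaled by $1-\varepsilon$ has probability at most $\exp[-(1-\varepsilon)^2(m^2+\Delta_i)/\sigma^2]$.

In a sequence admissible for $\tau_m=\tau_i$, call a term *close* if it lies less than $S$ after its predecessor. The other terms have density at most $\Gamma(0,S)$. A close term in $[0,1]$ requires times $s\le t$ in $[-S,1]$ with

$$
V(s)\ge1,\qquad V(t)\ge1+e^{-(t-s)/\tau_i}.
$$

Fix $\varepsilon\in(0,1)$ and cover this interval by a grid of mesh $\sigma$. The process $\dot V/\sigma$ is a fixed stationary Gaussian process with continuous paths. So outside an event of probability $O(e^{-c/\sigma^4})$, $V$ varies by at most $\varepsilon m$ on every cell.

Move $s$ down and $t$ strictly up to the grid. The resulting pair of values lies in the scaled quadrant for the new time difference. The number of pairs of grid points is polynomial in $1/\sigma$. By Eq. (7), all moments of $\mathcal N([0,1])$ stay bounded. Applying Hölder's inequality, and letting its exponent on the probability tend to one and $\varepsilon\to0$, we obtain

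$$
R_i\le\Gamma(0,S)+e^{-(m^2+\Delta_i-o(1))/\sigma^2},\qquad i=1,2. \tag{S12}
$$

*Lower bound.* Equation (8) gives $R_2\ge\Gamma(h,S)$ for small $\sigma$. For $R_1$ we add points to the counter. Let $\mathcal D$ be the event

$$
V(0)\ge1+h,\qquad V(t_*)\ge1+h+e^{-t_*/\tau_1},\qquad V<1\text{ on }[-2S,-S/3].
$$

Integrating the Gaussian density near the corner shows that the first two conditions have probability at least $e^{-(m^2+\Delta_1+o(1))/\sigma^2}$. Since $C(S/3)\to0$, the grid argument bounds the probability that the first holds and the third fails by $e^{-(2m^2-o(1))/\sigma^2}$. As $\Delta_1<m^2$,

$$
P(\mathcal D)\ge e^{-(m^2+\Delta_1+o(1))/\sigma^2}.
$$

Run the counter at level $1+h$ with dead time $S$, always taking the earliest allowed point. On $\mathcal D$ it records a point in $[-S/3,0]$, and its next point is no earlier than $2S/3$. Add the point $t_*$, and do the same for every translate of $\mathcal D$ by a multiple of $3S$.

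For small $\sigma$ the enlarged sequence is admissible with $\tau_m=\tau_1$. At an added point, the immediate predecessor contributes at most $e^{-t_*/\tau_1}$ to Eq. (6). At any point, all remaining contributions total $O(e^{-S/(2\tau_1)})$, which is less than $h$. Therefore

$$
R_1\ge\Gamma(h,S)+P(\mathcal D)/(3S).
$$

Combining the lower bounds with Eqs. (S11) and (S12) gives

$$
R_1-\Gamma(0,S)=e^{-(m^2+\Delta_1+o(1))/\sigma^2},\qquad|R_2-\Gamma(0,S)|\le e^{-(m^2+\Delta_2-o(1))/\sigma^2}.
$$

Since $\Delta_2>\Delta_1$, the difference $R_1-R_2$ has the first of these exponents. Dividing by $R_2=e^{-(m^2+o(1))/\sigma^2}$, which follows from Eq. (3), proves Eq. (14).

---

[1] A. J. F. Siegert, Phys. Rev. **81**, 617 (1951).

[2] N. Brunel and S. Sergi, J. Theor. Biol. **195**, 87 (1998); N. Fourcaud and N. Brunel, Neural Comput. **14**, 2057 (2002); J. Schuecker, M. Diesmann, and M. Helias, Phys. Rev. E **92**, 052119 (2015).

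[3] R. Moreno-Bote and N. Parga, Phys. Rev. Lett. **92**, 028102 (2004); Neural Comput. **22**, 1528 (2010).

[4] S. O. Rice, Bell Syst. Tech. J. **24**, 46 (1945).

[5] L. Badel, Phys. Rev. E **84**, 041919 (2011); T. Schwalger, arXiv:2109.07416 (2021).

[6] C. van Vreeswijk and F. Farkhooi, *Fredholm theory for the mean first-passage time of integrate-and-fire oscillators with colored noise input*, arXiv:1909.10965 (2019).

[7] J. Pickands III, Trans. Amer. Math. Soc. **145**, 51 (1969); V. I. Piterbarg, *Asymptotic Methods in the Theory of Gaussian Processes and Fields* (AMS, 1996).

[8] K. Dębicki, Stochastic Process. Appl. **98**, 151 (2002).

[9] T. W. Marshall and E. J. Watson, J. Phys. A **18**, 3531 (1985); P. S. Hagan, C. R. Doering, and C. D. Levermore, SIAM J. Appl. Math. **49**, 1480 (1989).

[10] D. Anick, D. Mitra, and M. M. Sondhi, Bell Syst. Tech. J. **61**, 1871 (1982); C. Knessl and J. A. Morrison, SIAM J. Appl. Math. **51**, 187 (1991).

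[11] D. Siegmund, *Sequential Analysis* (Springer, 1985).

[12] D. L. Iglehart, Ann. Math. Statist. **39**, 864 (1968).

[13] R. J. Adler and J. E. Taylor, *Random Fields and Geometry* (Springer, 2007), Chaps. 1 and 2.

[14] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, 1971), Chap. XVIII.
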